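\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pen}{\operatorname{pen}}
\numberwithin{equation}{section}

\begin{document}

\title{Spacing Test for Fused Lasso with Parent and Child Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of the changepoints that enter the one-dimensional fused
lasso path. \citet{TS} showed that, given the ordered signed entries and
the part $z$ of the data orthogonal to the contrast, the $k$th knot is a
Gaussian variable truncated to $[\lambda_{k+1},\lambda_{k-1}]$.
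We remove the conditioning on the other entries and on their order.
Given only $z$ and the split that defines the hypothesis, the truncation
set is still one interval. Its endpoints are the knots of the parent and
of the first child in the tree of splits. This contains the earlier
theorem and yields an exact test that is uniformly at least as powerful
when the entries of the path are tested together.
Two bounds, valid for every mean vector, quantify the gain. For a signal
with many changepoints, the new test can have power tending to one while
every test that conditions on the order has asymptotic power no greater
than its level.
\end{abstract}

\section{Introduction}\label{sec:intro}

As its tuning parameter $\lambda$ decreases, the fused lasso \citep{Fused}
cuts a sequence of observations into more and more segments. Each cut
raises a question: do the two new segments have different means?
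An ordinary two-sample test cannot answer it, because the cut was placed
where the data suggested a difference.

Post-selection inference (PSI) corrects for this by conditioning on the
selection. Let $\lambda_1>\lambda_2>\cdots$ be the knots, that is, the
values of $\lambda$ at which cuts are made. \citet[Theorem~1]{TS}
condition on the locations, signs and order of the first $k$ cuts, and
prove that the exact truncation interval for $\lambda_k$ is
$[\lambda_{k+1},\lambda_{k-1}]$. Their $p$-value can thus be read from the
path. However, the neighboring knots may belong to distant parts of the
sequence. When there are many changepoints, these knots are close to
$\lambda_k$, and little information is left for the test.

In this paper, we condition only on the segment being cut, the location
of the cut and its sign. These are exactly the items needed to state the
hypothesis and its one-sided alternative. The cuts form a binary tree,
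and Theorem~\ref{thm:main} shows that the exact truncation interval is
\[
(\text{largest knot of a child},\ \text{knot of the parent})
\ \supseteq\ (\lambda_{k+1},\lambda_{k-1}).
\]
It also shows that no other knot moves as the statistic ranges over this
interval. The theorem of \citet{TS} follows at once. So do guarantees in
four settings that they leave open: a data-dependent stopping step,
simultaneous decisions, unknown variance (under a stronger null), and
retesting at a later step.

The resulting test is at least as powerful as the spacing test at every
alternative (Theorem~\ref{thm:exact}), and the difference can be extreme.
Let $n$ be the sample size and $\alpha$ the level, and report the
changepoints present at a fixed value of $\lambda$. For every mean vector,
the following hold in expectation.
\begin{itemize}
\item Among reported changepoints with standardized effect in $[0,B]$,
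where $\sqrt{8\log n}\le B\le n$, a test that conditions on the order
rejects at most a fraction $\alpha$ plus $O(B^2\log n)$ more, however many
there are (Theorem~\ref{thm:barrier}).
\item The changepoints with effect at least $B$ that the new test misses
make up a fraction $O((\log n)^{3/2}/B)$ of those reported
(Theorem~\ref{thm:power}).
\end{itemize}

\subsection{Related work}

The truncated Gaussian pivot is due to \citet{Lee} and \citet{TibPSI},
who also developed the spacing test. Our optimality argument is that of
\citet{Fithian}. \citet{Hyun} treated the generalized lasso path,
including stopping rules. \citet{AD} found the joint law of consecutive
knots of least angle regression under an irrepresentability condition and
gave studentized spacing tests. Like \citet{TS}, these two papers
condition on the ordered entries. \citet{ADM} studied the power of the
spacing test at the first step, and \citet{LT} noted that, for orthogonal
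designs, power depends on the neighboring statistics.

Conditioning on less is a known way to gain power. \citet{Jewell},
\citet{Duy} and \citet{Chen} do so for the fused lasso at a fixed tuning
parameter or step. They obtain a union of intervals by searching along the
test direction. \citet{CF} condition on still less, using a stronger null
and Monte Carlo integration. The idea of conditioning on one split comes
from \citet{Neufeld}, who study regression trees and compute the
truncation set from a system of quadratic inequalities. \citet{Gao} use
the related fact that shifting whole clusters preserves the merges inside
them. What is new here is the closed form for the fused lasso, the
invariance of the other knots, and the two power bounds.

Section~\ref{sec:prelim} collects the background.
Section~\ref{sec:psi} derives the interval and the test, and
Section~\ref{sec:power} studies power. Longer proofs are in the appendices.

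\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$. We observe
\[
y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
where $\mu\in\mathbb R^n$ is arbitrary. The variance is known, except in
Proposition~\ref{prop:t}. For integers $a<b$ we write
$(a,b]=\{a+1,\ldots,b\}$. The indicator vector of a set $I$ is $1_I$, and
$\bar y_I$ is the average of $y$ over $I$. The standard normal density and
distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

\subsection{Fused lasso}

For $I=(a,b]$ and $g,h\in\{-1,0,1\}$, the \emph{local fit}
$m^{I,g,h}(\lambda)$ is the minimizer over $m\in\mathbb R^I$ of
\[
\frac12\sum_{i\in I}(y_i-m_i)^2+\lambda\sum_{a<i<b}|m_{i+1}-m_i|
+\lambda(g\,m_{a+1}-h\,m_b).
\]
The fused lasso estimate is
$\hat\mu(\lambda)=\hat\mu(\lambda;y)=m^{(0,n],0,0}(\lambda)$.
A vector $m$ is the local fit if and only if there are
$u_a,\ldots,u_b\in[-\lambda,\lambda]$ such that
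\begin{equation}\label{eq:kkt}
\begin{gathered}
m_i-y_i=u_i-u_{i-1}\quad(i\in I),\qquad u_a=\lambda g,\qquad u_b=\lambda h,\\
u_i=\lambda\sign(m_{i+1}-m_i)\quad\text{if } a<i<b \text{ and } m_{i+1}\ne m_i .
\end{gathered}
\end{equation}
A \emph{segment} is a maximal interval on which the fit is constant.
Let $\gamma_p,\gamma_q$ be the signs of the jumps at the ends of a segment
$(p,q]$, with $g$ and $h$ used at $a$ and $b$. Summing \eqref{eq:kkt} shows
that its level is
\begin{equation}\label{eq:level}
\bar y_{(p,q]}+\lambda\,\frac{\gamma_q-\gamma_p}{q-p}.
\end{equation}

We need four elementary facts. For $\hat\mu$, the first is well known
\citep{Friedman,Hoefling}.

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item[(i)] A local fit is continuous and piecewise linear in $\lambda$.
As $\lambda$ increases, $m_{i+1}-m_i$ keeps the sign of $y_{i+1}-y_i$ until
it vanishes, and then remains zero.
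\item[(ii)] Adding a constant to $y$ on $I$ adds that constant to the local
fit. For fixed $\lambda$, the local fit to $y+t\xi$ is continuous and
piecewise linear in $t$. Except at finitely many $t$, the derivative of
$m_i$ is the average of $\xi$ over the segment containing $i$.
\item[(iii)] Cut $(0,n]$ at some interior points. Assign a sign $\pm1$ to
each cut and the sign $0$ to $0$ and $n$. Let $m(\lambda)$ be the
concatenation of the local fits on the pieces. Then $\hat\mu(\lambda)$ has
nonzero jumps of the assigned signs at all cuts if and only if $m(\lambda)$
does. In that case $\hat\mu(\lambda')=m(\lambda')$ for all
$\lambda'\le\lambda$.
\item[(iv)] If $\hat\mu(\lambda;y)$ is constant on an interval $I$, it does
not change when every $y_i$, $i\in I$, is replaced by $\bar y_I$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:path}. When we apply (iii), a cut at $0$
or $n$ is ignored.

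For $1\le j<n$, put
\[
J_j(\lambda)=\hat\mu_{j+1}(\lambda)-\hat\mu_j(\lambda),\qquad
\gamma_j=\sign(y_{j+1}-y_j),\qquad
\Lambda_j=\min\{\lambda\ge0: J_j(\lambda)=0\}.
\]
Also put $\gamma_0=\gamma_n=0$ and $\Lambda_0=\Lambda_n=\infty$.
Then $j$ is a changepoint of $\hat\mu(\lambda)$ exactly when
$\lambda<\Lambda_j$, and its sign is $\gamma_j$. We call $\Lambda_j$ the
\emph{knot} of $j$. Almost surely, the $n-1$ knots are positive and
distinct (Appendix~\ref{app:path}). We list them as
$\lambda_1>\cdots>\lambda_{n-1}$, write $j_k$ for the location with knot
$\lambda_k$, and set $\lambda_0=\infty$ and $\lambda_n=0$.

\subsection{Post-selection inference}\label{subsec:pivot}

For a unit vector $e$, let $Z=e^\top y/\sigma$, $\theta=e^\top\mu/\sigma$
and $z=y-(e^\top y)e$. Then $Z\sim N(\theta,1)$ is independent of $z$.
Suppose that, for fixed $z$, an event $F$ is equivalent to $l<Z<u$. Given
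$F$ and $z$, the law of $Z$ is $N(\theta,1)$ truncated to $(l,u)$. Hence
\begin{equation}\label{eq:pivot}
\pi(Z;l,u)=\frac{\Phi(u)-\Phi(Z)}{\Phi(u)-\Phi(l)}
\end{equation}
is conditionally uniform when $\theta=0$. The truncated family has a
strictly monotone likelihood ratio, so $\pi$ is stochastically larger than
uniform when $\theta<0$. By the Neyman--Pearson lemma, rejecting when
$\pi\le\alpha$ is the most powerful conditional test of level $\alpha$
against each $\theta>0$, and it is unique up to null sets.

\subsection{Spacing test}

A \emph{split} is a quadruple $v=(a,j,b,s)$ with $0\le a<j<b\le n$ and
$s\in\{-1,1\}$. The path cuts the segment $(a,b]$ at $j$ with sign $s$ on
the event
\begin{equation}\label{eq:event}
E_v=\{\gamma_j=s,\ L<\Lambda_j<U\},\qquad
L=\max_{a<i<b,\ i\ne j}\Lambda_i,\qquad U=\min\{\Lambda_a,\Lambda_b\},
\end{equation}
where $\max\varnothing=0$. Put $n_L=j-a$, $n_R=b-j$,
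$\rho=\{n_Ln_R/(n_L+n_R)\}^{1/2}$, and
\begin{equation}\label{eq:contrast}
e=s\rho\left(\frac{1_{(j,b]}}{n_R}-\frac{1_{(a,j]}}{n_L}\right),\qquad
\omega=\rho\left(\frac{1-s\gamma_a}{n_L}+\frac{1-s\gamma_b}{n_R}\right).
\end{equation}
The vector $e$ has unit length. We call $\theta=e^\top\mu/\sigma$ the
\emph{effect} of the split, and test $\theta=0$ against $\theta>0$.
The null says that $\mu$ has the same average on the two sides.
On $E_v$, formula \eqref{eq:level} gives
\begin{equation}\label{eq:jump}
\rho\,sJ_j(\lambda)=e^\top y-\omega\lambda\qquad(L\le\lambda\le\Lambda_j).
\end{equation}
The left side is positive at $L$ and zero at $\Lambda_j$. Therefore
$\omega>0$ and $e^\top y=\omega\Lambda_j$.

Almost surely, each location $j$ has exactly one split $v_j$ whose event
occurs. A subscript $j$, as in $L_j,U_j,e_j,\omega_j,\theta_j$, refers to
that split, and $Z_j=\omega_j\Lambda_j/\sigma$. The spacing $p$-value at
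step $k$ is
\begin{equation}\label{eq:T}
T_k=\pi\bigl(Z_j;\ \omega_j\lambda_{k+1}/\sigma,\
\omega_j\lambda_{k-1}/\sigma\bigr),\qquad j=j_k .
\end{equation}
\citet{TS}, whose contrast is $\eta=e/\omega$, prove that $T_k$ is exact
given the first $k$ signed entries and $z$.

\section{PSI conditional on a single split}\label{sec:psi}

\subsection{The truncation interval}

The splits form a binary tree rooted at $j_1$. If $v_j=(a,j,b,s)$ and
$j\ne j_1$, the \emph{parent} of $j$ is whichever of $a$ and $b$ has the
smaller knot. The \emph{children} of $j$ are the first changepoints to
enter inside $(a,j]$ and inside $(j,b]$. Thus $U_j$ is the knot of the
parent, or $\infty$ at the root. Likewise $L_j$ is the largest knot of a
child, or $0$ if there is no child.

The definition \eqref{eq:event} does not by itself give a truncation
interval, since $L$, $U$ and $\omega$ all depend on $y$. We must show that
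they are constant on the part of the line that lies in $E_v$, and that the
split survives all the way to both bounds.

\begin{theorem}[The endpoints are the child and parent knots]\label{thm:main}
Let $v=(a,j,b,s)$ and $y\in E_v$. Compute $L,U,\omega$ and $z$ from $y$,
and put $y(t)=z+\omega te$ for $t\in\mathbb R$. Then
\[
\{t: y(t)\in E_v\}=(L,U).
\]
For $t\in(L,U)$, the knot of $j$ for the data $y(t)$ is $t$. All other
knots, and all signs $\gamma_i$, are the same for $y(t)$ as for $y$.
\end{theorem}

\begin{proof}
Every vector $y\in\mathbb R^n$ has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
y=y^\flat+w+xe,\qquad x=e^\top y,\qquad z=y^\flat+w .
\end{equation}
Here $y^\flat$ is $y$ with its entries on $(a,b]$ replaced by their
average. The vector $w$ vanishes outside $(a,b]$ and sums to zero on each
of $(a,j]$ and $(j,b]$. We define the following functions of $z$.
Let $g$ and $h$ be the signs $\gamma_a$ and $\gamma_b$ computed from
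$y^\flat$, and let $U^\flat$ be $\min\{\Lambda_a,\Lambda_b\}$ computed from
$y^\flat$. Let $\omega^\flat$ be given by \eqref{eq:contrast} with $g,h$ in
place of $\gamma_a,\gamma_b$. Let $L^\flat\in[0,\infty]$ be the least
$\lambda$ at which both $m^{(a,j],g,s}(\lambda)$ and
$m^{(j,b],s,h}(\lambda)$ are constant. By Lemma~\ref{lem:path}(ii), the
jumps of these two local fits depend only on $w$, $g$ and $h$.
We prove that, for every $y$,
\begin{equation}\label{eq:char}
y\in E_v\quad\Longleftrightarrow\quad
\omega^\flat>0\ \text{ and }\ L^\flat<x/\omega^\flat<U^\flat .
\end{equation}

Suppose first that $y\in E_v$. For $\lambda\ge\Lambda_j$, the fit is
constant on $(a,b]$, so $\hat\mu(\lambda;y)=\hat\mu(\lambda;y^\flat)$ by
Lemma~\ref{lem:path}(iv). Since $\Lambda_a,\Lambda_b>\Lambda_j$, the
vectors $y$ and $y^\flat$ have the same knots and signs at $a$ and $b$.
Hence $U=U^\flat$ and $\omega=\omega^\flat$. Apply
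Lemma~\ref{lem:path}(iii) to both vectors at $\lambda=\Lambda_j$, with cuts
at $a$ and $b$. It shows that their fits also agree outside $(a,b]$ for
$\lambda\le\Lambda_j$. Thus every knot and sign with index $i\le a$ or
$i\ge b$ is that of $y^\flat$.

Next apply Lemma~\ref{lem:path}(iii) to $y$ with cuts at $a,j,b$. For
$\lambda<\Lambda_j$, the fit on $(a,b]$ consists of the two local fits
defining $L^\flat$, and all their jumps have vanished by $L<\Lambda_j$.
So for $a<i<b$ with $i\ne j$, the knot and sign of $i$ are determined by
these local fits, and $L=L^\flat$. As $x=\omega\Lambda_j$, the right side of
\eqref{eq:char} holds. We have also shown that, on $E_v$, all signs and all
knots other than $\Lambda_j$ are functions of $z$.

Conversely, suppose the right side of \eqref{eq:char} holds, and put
$t=x/\omega^\flat$. Since $U^\flat>0$, we have $g\ne0$ if $a>0$ and $h\ne0$
if $b<n$. Let $m(\lambda)$ be the concatenation of local fits to $y$ with
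cuts $a,j,b$ and signs $g,s,h$. For $\lambda\ge L^\flat$, it is constant on
$(a,j]$ and on $(j,b]$. By \eqref{eq:level}, its jump at $j$ is then
\begin{equation}\label{eq:mjump}
s\,\omega^\flat(t-\lambda)/\rho .
\end{equation}
At $\lambda=t$ the two levels coincide, so both equal their weighted
average
\[
\bar y_{(a,b]}+t\,\frac{h-g}{b-a}.
\]
Because $t<U^\flat$, the interval $(a,b]$ is a segment of
$\hat\mu(t;y^\flat)$, and \eqref{eq:level} gives it this same level.
Outside $(a,b]$, the vectors $\hat\mu(t;y^\flat)$ and $m(t)$ consist of the
same local fits, by Lemma~\ref{lem:path}(iii). Hence
$m(t)=\hat\mu(t;y^\flat)$. In particular, $m(t)$ has nonzero jumps of signs
$g$ and $h$ at the cuts $a$ and $b$.

By continuity and \eqref{eq:mjump}, $m(\lambda)$ has the assigned signs at
all cuts when $\lambda<t$ is close to $t$. Lemma~\ref{lem:path}(iii) gives
$\hat\mu(\lambda;y)=m(\lambda)$ for all $\lambda<t$, and continuity gives
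it at $t$. Therefore $\gamma_j=s$ and $L=L^\flat<t=\Lambda_j<U$. This
proves \eqref{eq:char}.

All the vectors $y(t)$ in the theorem have the same $z$, so its assertions
follow.
\end{proof}

The knot $\Lambda_j$ enters the event of another split $v_i$ only through a
comparison with $\Lambda_i$, and only when $i$ is an ancestor or a
descendant of $j$. Hence the whole tree is unchanged for $t\in(L,U)$.

To recover Theorem~1 of \citet{TS}, take $j=j_k$. Preserving the first $k$
signed entries requires $y(t)\in E_v$. Within $(L,U)$, they are preserved
exactly when $t$ passes no other knot, that is, when
$\lambda_{k+1}<t<\lambda_{k-1}$.

We also obtain the joint law of all knots. It has the form found by
\citet{AD}, with their total order replaced by the order of the tree.

\begin{corollary}
Given $v_1,\ldots,v_{n-1}$, the vector $(\Lambda_1,\ldots,\Lambda_{n-1})$
has density proportional to $\prod_j\varphi(\omega_jt_j/\sigma-\theta_j)$
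on the cone
\[
\mathcal C=\{t\in(0,\infty)^{n-1}: t_j<t_i
\text{ whenever $i$ is the parent of $j$}\}.
\]
\end{corollary}

\begin{proof}
The splits determine the $\omega_j$ and the $e_j$. Two of the $e_j$ either
have disjoint supports, or one is constant on the support of the other.
So they form an orthonormal basis of the vectors with sum zero. On the
conditioning event, $y=c1_{(0,n]}+\sum_j\omega_jt_je_j$ with
$t=(\Lambda_j)\in\mathcal C$. We stay in the event if we change $c$ or, by
Theorem~\ref{thm:main}, move one coordinate of $t$ within $\mathcal C$.
Such moves connect any two points of the open convex set $\mathcal C$.
The event is therefore exactly $\{t\in\mathcal C\}$.
\end{proof}

\subsection{Exact selective test}

Let $\cS$ be the set of changepoints that are reported and tested. We allow
three rules.
\begin{enumerate}
\item[(R1)] $\cS=\{j:\Lambda_j>\lambda_*\}$ for a fixed $\lambda_*\ge0$.
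\item[(R2)] $\cS=\{j_1,\ldots,j_K\}$ for a fixed $K$ with $1\le K\le n-1$.
\item[(R3)] $\cS=\{j_1,\ldots,j_{\hat K}\}$, where $\hat K$ is the smallest
minimizer of $\mathrm{RSS}_k+\pen(k)$ over $0\le k<n$. Here $\pen$ is any
fixed function, and $\mathrm{RSS}_k$ is the least-squares residual sum of
squares with changepoints $j_1,\ldots,j_k$.
\end{enumerate}
Let $y\in F_v:=E_v\cap\{j\in\cS\}$. Under each rule, up to finitely many
points,
\begin{equation}\label{eq:tau}
\{t:y(t)\in F_v\}=(\tau_j,U_j).
\end{equation}
Indeed, Theorem~\ref{thm:main} gives $\tau_j=\max\{L_j,\lambda_*\}$ under
(R1) and $\tau_j=\max\{L_j,\lambda_{K+1}\}$ under (R2). For (R3), list the
other knots as $\lambda'_1>\cdots>\lambda'_{n-2}$, with
$\lambda'_0=\infty$ and $\lambda'_{n-1}=0$. The entry of $i$ lowers the
residual sum of squares by $(\omega_i\Lambda_i)^2$. Let $S_l$ be the total
of these amounts over the first $l$ of the other entries; it does not
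depend on $t$. For $t\in(L_j,U_j)$ different from the other knots, $j$ is
reported if and only if
\[
\omega_j^2t^2+\max_{l:\,\lambda'_{l+1}<t}\{S_l-\pen(l+1)\}
>\max_{l:\,\lambda'_l>t}\{S_l-\pen(l)\},
\]
where $0\le l\le n-2$. The left side increases with $t$ and the right side
does not. This proves \eqref{eq:tau} and determines $\tau_j$.

Our $p$-value is
\begin{equation}\label{eq:P}
P_j=\frac{\Phi(\omega_jU_j/\sigma)-\Phi(\omega_j\Lambda_j/\sigma)}
{\Phi(\omega_jU_j/\sigma)-\Phi(\omega_j\tau_j/\sigma)} .
\end{equation}
It tests the same hypothesis as \eqref{eq:T}, with the same statistic, and
it requires only the observed path.

\begin{theorem}[Exactness and optimality]\label{thm:exact}
Use one of (R1)--(R3). Let $0<\alpha<1$, and let $v=(a,j,b,s)$ be a split
with effect $\theta$ and $\Pr(F_v)>0$.
\begin{enumerate}
\item[(i)] Given $F_v$ and $z$, $P_j$ is uniform on $[0,1]$ if $\theta=0$,
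and stochastically larger if $\theta<0$.
\item[(ii)] Let $\phi$ be any test with $\E[\phi\mid F_v]=\alpha$ for all
$\mu$ with $\theta=0$. For every $\mu$ with $\theta>0$,
\[
\E[\phi\mid F_v,z]\le\Pr(P_j\le\alpha\mid F_v,z)\quad\text{almost surely}.
\]
\item[(iii)] Under (R2), part (ii) applies to the spacing test
\eqref{eq:T} at the step where $j$ enters. The inequality is then strict
whenever $(\tau_j,U_j)$ contains another knot.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:tau} and Section~\ref{subsec:pivot}.
For (ii), as $\mu$ ranges over $e^\perp$, the laws of $z$ given $F_v$ form
a full exponential family, which is complete. Hence
$\E[\phi\mid F_v,z]=\alpha$ almost surely when $\theta=0$, and the
Neyman--Pearson lemma applies for each $z$.

For (iii), the other knots divide $(\tau_j,U_j)$ into subintervals. On
each one, the entry step $k$ of $j$ is constant, and the subinterval is
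$(\lambda_{k+1},\lambda_{k-1})$. The spacing test rejects on the upper part
of each subinterval, with null conditional probability $\alpha$. It
therefore has conditional level exactly $\alpha$. If there are two or more
subintervals, it differs from the unique most powerful test on a set of
positive measure.
\end{proof}

Part (iii) also holds under (R1) and (R3), with the same proof, once the
lower limit in \eqref{eq:T} is raised to $\max\{\lambda_{k+1},\tau_j\}$ to
account for the rule. Note that $P_j$ is not claimed to be uniform given
the entry step. If only the $k$th entry is tested, then the step is part of
the selection, and Theorem~\ref{thm:main} returns the interval
$(\lambda_{k+1},\lambda_{k-1})$.

\subsection{Simultaneous decisions, unknown variance, and retesting}

The following consequences are proved in Appendix~\ref{app:ext}.
The first uses the independent-set procedure of \citet{NF}.
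Theorem~\ref{thm:main} shows that it applies with the tree of splits as
its graph. Call a set of changepoints \emph{separated} if it contains no
parent and child.

\begin{prop}\label{prop:fdr}
Under (R2), reject $j\in\cS$ if it belongs to a separated set
$A\subseteq\cS$ with $P_i\le\alpha|A|/K$ for all $i\in A$. For every $\mu$,
the false discovery rate for the hypotheses $\theta_j\le0$ is at most
$\alpha$.
\end{prop}

For unknown $\sigma$, we strengthen the null on the tested segment only.

\begin{prop}\label{prop:t}
Suppose $\mu$ is constant on $(a,b]$ and $d=b-a-2\ge1$. In the notation of
\eqref{eq:decomp}, put $Q=x^2+\|w\|^2$. Given $E_v$, $y^\flat$, $Q$ and
$w/\|w\|$, the statistic $\sqrt d\,x/\|w\|$ has Student's $t_d$ law
truncated to
\[
\left(\frac{\sqrt d\,\omega L}{\|w\|},\
\frac{\sqrt d\,\omega U}{\sqrt{Q-\omega^2U^2}}\right),
\]
where the upper limit is $\infty$ if $Q\le\omega^2U^2$.
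\end{prop}

Finally, one may retest a changepoint after $K$ steps, using its two
neighboring segments at that stage. Fix $a<j<b$ and signs $g,s,h$, and
define $e$ by \eqref{eq:contrast}. Let $F$ be the event that $(a,j]$ and
$(j,b]$ are segments of $\hat\mu(\lambda_{K+1})$ and
$(\gamma_a,\gamma_j,\gamma_b)=(g,s,h)$. To cover ties, we define
$\lambda_{K+1}$ here as the least $\lambda$ at which the fit has at most
$K$ changepoints.

\begin{prop}\label{prop:retest}
Let $y\in F$ and write $J_i=J_i(\lambda_{K+1})$. Then $y+\delta e\in F$ if
and only if
\[
\delta>-\rho|J_j|,\qquad sg\,\delta<n_L|J_a|/\rho,\qquad
sh\,\delta<n_R|J_b|/\rho .
\]
The second condition is omitted if $a=0$, and the third if $b=n$.
If the signs are not conditioned on, the truncation set is a union of at
most four intervals.
\end{prop}

The last set is the one that \citet{Chen} compute by a line search,
specialized to adjacent segments of a chain.

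\section{Power}\label{sec:power}

In this section $\cS$ is given by (R1). In the proofs we take $\sigma=1$,
which loses no generality, and write $M=\sqrt{8\log n}$.

\subsection{Tests that condition on the order}

An \emph{order-conditional test of level $\alpha$} is a sequence of tests
$\phi_k(y)\in[0,1]$, where $\phi_k$ tests the split made at step $k$ and
has level at most $\alpha$ given the first $k$ signed entries and the
corresponding $z$. Examples are \eqref{eq:T} and the segment test of
\citet{Hyun} applied at each entry step. For a fixed set $\mathcal J$ of
locations and $0\le B_0\le B$, let
\[
\cD=\{j\in\cS\cap\mathcal J: B_0\le\theta_j\le B\}.
\]

\begin{theorem}[The cost of conditioning on the order]\label{thm:barrier}
If $B\ge\sqrt{8\log n}$, then for every $\mu$ and every order-conditional
test of level $\alpha$,
\[
\E\sum_{k:\,j_k\in\cD}\phi_k\ \le\ \alpha\,\E|\cD|+3B^2\log_2(8Bn).
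\]
\end{theorem}

\begin{proof}
Let $\mathcal F_k$ be generated by the first $k$ signed entries and the
corresponding $z$. Let $\chi_k$ be the indicator that $j_k\in\mathcal J$,
$B_0\le\theta_{j_k}\le B$ and $\lambda_{k+1}\ge\lambda_*$. It is
$\mathcal F_k$-measurable by Theorem~\ref{thm:main}. The set
$\{j_k:\chi_k=1\}$ is contained in $\cD$ and omits at most one element.

Given $\mathcal F_k$, the variable $Z_{j_k}$ is $N(\theta,1)$ truncated to
an interval of length $W_k=\omega_{j_k}(\lambda_{k-1}-\lambda_{k+1})$.
The derivative in $\theta$ of the conditional mean of $\phi_k$ is the
conditional covariance of $\phi_k$ and $Z_{j_k}$, which is at most $W_k/4$.
Hence
\begin{equation}\label{eq:tilt}
\E\sum_{k:\,j_k\in\cD}\phi_k\le1+\alpha\,\E|\cD|
+\E\sum_k\chi_k\min\{1,BW_k/4\}.
\end{equation}

There are at most $n^3/6$ contrasts up to sign. So, except with probability
at most $n^3e^{-M^2/2}/6=1/(6n)$, all of them satisfy
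$|e^\top\epsilon|\le M$. The exceptional event contributes at most $1/6$
to \eqref{eq:tilt}. Outside it, $\chi_k=1$ implies
$\omega_{j_k}\lambda_k\le2B$. Since $\rho^2\ge1/2$ and $\omega>0$,
\eqref{eq:contrast} gives $1/(\sqrt2\,n)\le\omega\le2/\rho<3$.
Therefore $\lambda_k\le3Bn$ and $\omega_{j_k}(1+\lambda_k)\le4B$, so that
\[
\frac{BW_k}{4}\le B^2\,\frac{\lambda_{k-1}-\lambda_{k+1}}{1+\lambda_k}.
\]
Group the steps according to the integer $i\ge0$ with
$2^i\le1+\lambda_k<2^{i+1}$. At most $\log_2(8Bn)$ groups contain a step
with $\chi_k=1$. In each group, the first and last steps contribute at most
one each. Over the remaining steps, the sum of
$\lambda_{k-1}-\lambda_{k+1}$ telescopes to at most $2\cdot2^i$. Each group
thus contributes at most $2+2B^2$. As $B^2\ge8\log2$, the result follows.
\end{proof}

\subsection{The test based on parent and child knots}

The power of \eqref{eq:P} is governed by the standardized gap
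\begin{equation}\label{eq:gap}
G_j=\omega_j(\Lambda_j-\tau_j)/\sigma=\rho_j|J_j(\tau_j)|/\sigma .
\end{equation}
Indeed, $0\le G_j\le Z_j$, and $\bar\Phi(x)e^{x^2/2}$ is decreasing, so
\begin{equation}\label{eq:Pbound}
P_j\le\frac{\bar\Phi(Z_j)}{\bar\Phi(Z_j-G_j)}\le\exp(-Z_jG_j/2).
\end{equation}
The preceding proof rests on the fact that consecutive knots must be
crowded. In contrast, a knot is rarely close to those of its own children,
whatever the mean.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C$ such that, for all $\mu$,
$\lambda_*\ge0$ and $\delta>0$,
\[
\E\,\#\{j\in\cS:G_j\le\delta\}\le C\delta(\log n)^{3/2}\,(\E|\cS|+1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:gap}. A union bound over splits would
lose a power of $n$. We avoid it by finding, for each kind of near tie, a
direction in which the relevant segments persist along a whole half-line.

\begin{theorem}[Power for an arbitrary mean]\label{thm:power}
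There is an absolute constant $C$ such that, for all $\mu$,
$\lambda_*\ge0$, $B>0$ and $0<\alpha\le1/2$,
\[
\E\,\#\{j\in\cS:\theta_j\ge B,\ P_j>\alpha\}
\le\frac{C\log(1/\alpha)(\log n)^{3/2}}{B}\,(\E|\cS|+1).
\]
\end{theorem}

\begin{proof}
If $B^2<48\log n$, the factor on the right exceeds one for a suitable $C$,
and there is nothing to prove. Otherwise, the expected number of splits
with $e^\top\epsilon<-B/2$ is at most
$n^3e^{-B^2/8}\le e^{-B^2/16}\le2/B$. Every other $j$ counted on the left
has $Z_j\ge B/2$, and hence $G_j\le4\log(1/\alpha)/B$ by
\eqref{eq:Pbound}. Now apply Lemma~\ref{lem:gap}.
\end{proof}

Lowering $\tau_j$ lowers $P_j$. So the same bound holds for the
changepoints above $\lambda_*$ when the whole path is tested, with
$\tau_j=L_j$.

To compare the two theorems, fix $\alpha\le1/2$. Consider any sequence of
problems in which $\E|\cD|/\E|\cS|$ stays bounded away from zero and
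\begin{equation}\label{eq:regime}
(\log n)^{3/2}\ll B_0\le B\ll(\E|\cD|/\log n)^{1/2}.
\end{equation}
The expected number of rejections in $\cD$ is $(1-o(1))\E|\cD|$ for the
test based on $P_j$. It is at most $(\alpha+o(1))\E|\cD|$ for every
order-conditional test.

\subsection{A signal with many changepoints}

The separation occurs even when the fused lasso finds every changepoint
exactly.

\begin{prop}\label{prop:example}
Let $n=(2K+1)N$ with $K\ge1$. Let $\mu$ be constant on consecutive blocks
of length $N$, with jumps alternately $\Delta\sigma$ and $-2\Delta\sigma$,
where $\Delta\ge32\sqrt{\log n}$. Put $\lambda_*=N\Delta\sigma/8$ and
$B=\Delta\sqrt{N/2}$. With probability at least $1-1/n$, the set $\cS$
consists of the $2K$ true changepoints, and each of the $K$ upward ones has
$\theta_j=B$ and $P_j\le e^{-B^2/7}$. In contrast, an order-conditional
test of level $\alpha$ rejects on average at most
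$\alpha K+3B^2\log_2(8Bn)+1$ of these $K$ changepoints.
\end{prop}

The proof is in Appendix~\ref{app:example}. If $N$ and $\Delta$ grow at
most like powers of $\log n$, the last bound is $(\alpha+o(1))K$.
Taking $N\asymp(\log n)^3$ and $\Delta=32\sqrt{\log n}$ gives an instance
of \eqref{eq:regime}.

\subsection{A worked example}

Let $y=(10,\,16,\,0,\,6.3)^\top$ and $\sigma=1$, and test the whole path.
For small $\lambda$, the fit is
$(10+\lambda,\ 16-2\lambda,\ 2\lambda,\ 6.3-\lambda)$.
Thus $\Lambda_1=2$ and $\Lambda_3=2.1$. The two remaining levels,
$13-\lambda/2$ and $3.15+\lambda/2$, meet at $\Lambda_2=9.85$.
Location $2$ is the root and its children are $1$ and $3$. We have
$\omega_2=1$ and $\omega_1=\omega_3=3/\sqrt2$.

\begin{table}[ht]
\centering
\caption{Truncation intervals and $p$-values in the worked example.}
\label{tab:example}
\begin{tabular}{ccccccc}
\toprule
$k$ & $j_k$ & Knot & $(\lambda_{k+1},\lambda_{k-1})$ & $T_k$ & $(L_j,U_j)$ & $P_j$\\
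\midrule
1 & 2 & $9.85$ & $(2.1,\infty)$ & $<10^{-20}$ & $(2.1,\infty)$ & $<10^{-20}$\\
2 & 3 & $2.1$ & $(2,9.85)$ & $0.38$ & $(0,9.85)$ & $8.4\times10^{-6}$\\
3 & 1 & $2$ & $(0,2.1)$ & $1.4\times10^{-5}$ & $(0,9.85)$ & $2.2\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab:example}, the spacing test misses the jump of $6.3$
because an unrelated jump of $6$ enters just after it. The new test detects
both. The last row shows that Theorem~\ref{thm:exact} compares power, not
the two $p$-values on each data set.

\section{Concluding remarks}

Exact inference for an entry of the one-dimensional fused lasso path does
not require conditioning on the order of entry. Conditioning on the split
alone gives an interval bounded by the parent and child knots. The
three-knot form of the $p$-value is kept, and the test is optimal among
those that are exact given the reported split. With many changepoints, the
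improvement can take the power from the nominal level to one.

Our results concern a chain with independent Gaussian errors. The power
bounds are proved for a fixed threshold $\lambda_*$, and we do not claim
that their logarithmic factors are sharp. They refer to the effects of the
selected splits, so they make no statement about how accurately the fused
lasso locates the true changes.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

(i) At $\lambda=0$, the fit is $y$ and $u=0$. Suppose \eqref{eq:kkt} is
solved at $\lambda'$. For $\lambda>\lambda'$, keep the segments and signs,
and define the levels by \eqref{eq:level}. On each segment $(p,q]$, put
\[
u_i(\lambda)=u_i(\lambda')
+(\lambda-\lambda')\,\frac{(q-i)\gamma_p+(i-p)\gamma_q}{q-p},
\qquad p\le i\le q .
\]
Then $|u_i(\lambda)|\le\lambda$, and \eqref{eq:kkt} holds up to and
including the first $\lambda$ at which a jump vanishes. We restart there
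with fewer segments. This constructs the whole path in finitely many
stages.

(ii) The first assertion is immediate from \eqref{eq:kkt}. The fit is a
proximal map of the data, so it is continuous in $t$. For given segments
and signs, \eqref{eq:level} and \eqref{eq:kkt} make $m$ and $u$ affine in
$t$, subject to linear constraints. Each of the finitely many signed
partitions therefore occurs on an interval of $t$. Differentiating
\eqref{eq:level} on that interval gives the claim.

(iii) If $\hat\mu(\lambda)$ has the assigned signs, then its conditions
\eqref{eq:kkt} restrict to those of each piece, so
$\hat\mu(\lambda)=m(\lambda)$. If $m(\lambda)$ has them, then the vectors
$u$ of the pieces agree at the cuts and together verify \eqref{eq:kkt} on
$(0,n]$, with the same conclusion. By (i), $\hat\mu(\lambda')$ then has the
assigned signs for all $\lambda'\le\lambda$.

(iv) By (i), the fit to the averaged data is constant on $I$ for all
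$\lambda$. On the subspace of vectors constant on $I$, the two objective
functions differ by a constant. Both minimizers lie in this subspace, so
they coincide. \qed

\medskip
We also check that the knots are almost surely positive and distinct.
They are positive when adjacent observations differ. Suppose two of them
are equal. Just below their common value, each of the two jumps is a
difference of adjacent segment averages minus a nonzero multiple of
$\lambda$, and the multiples are fixed by the signed partition. The two
differences are linearly independent functions of $y$. Hence $y$ lies in
one of finitely many hyperplanes.

\section{Proofs of Propositions~\ref{prop:fdr}--\ref{prop:retest}}
\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:fdr}]
We adapt the argument for the procedure of \citet{NF} to a graph that
depends on the data. For $j\in\cS$, let $k_j\ge1$ be the largest size of a
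separated set $A\subseteq\cS$ containing $j$ such that
$P_i\le\alpha|A|/K$ for all $i\in A\setminus\{j\}$. If $j$ is rejected,
then $P_j\le\alpha k_j/K$. Every member of a set attaining $k_j$ is then
rejected, so there are at least $k_j$ rejections.

Given $F_v$ and $z$, Theorem~\ref{thm:main} fixes the tree, the signs,
$\cS$, $\lambda_{K+1}$ and all knots except $\Lambda_j$. It therefore fixes
$P_i$ unless $i$ is $j$, its parent or one of its children. In particular,
$k_j$ is fixed. By Theorem~\ref{thm:exact}(i), the false discovery rate is
at most
\[
\sum_{v:\,\theta\le0}
\E\left[\frac{1\{F_v,\ P_j\le\alpha k_j/K\}}{k_j}\right]
\le\frac{\alpha}{K}\sum_v\Pr(F_v)=\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:t}]
Under the null, $(x,w)$ is a centered isotropic Gaussian vector of
dimension $d+1$, independent of $y^\flat$. So $\sqrt d\,x/\|w\|$ has the
$t_d$ law and is independent of $(y^\flat,Q,w/\|w\|)$. In \eqref{eq:char},
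$g,h,\omega^\flat$ and $U^\flat$ depend only on $y^\flat$. Multiplying the
data and $\lambda$ by a positive constant multiplies a local fit by that
constant. Hence $L^\flat/\|w\|$ depends only on $y^\flat$ and $w/\|w\|$.
Finally, $x/\|w\|=x/\sqrt{Q-x^2}$ is increasing in $x$. Thus
\eqref{eq:char} restricts the statistic to the stated interval, whose
limits are fixed by the conditioning.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:retest}]
Let $m(\lambda)$ be the concatenation of local fits to $y$ with cuts
$a,j,b$ and signs $g,s,h$. For $y+\delta e$, the concatenation is
$m(\lambda)+\delta e$. Let $\nu(\lambda)$ be the number of interior cuts
plus the number of jumps inside the pieces. It does not depend on $\delta$.

Suppose $y+\delta e\in F$. By Lemma~\ref{lem:path}(iii), its fit is
$m(\lambda)+\delta e$ and has $\nu(\lambda)$ changepoints for all $\lambda$
up to its $(K+1)$th knot. That knot is therefore
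$\min\{\lambda:\nu(\lambda)\le K\}$, the same value $\lambda_{K+1}$ as for
$y$. So $m(\lambda_{K+1})+\delta e$ has the assigned signs. Conversely, if
this vector has the assigned signs, the same lemma identifies the fit to
$y+\delta e$ for all $\lambda\le\lambda_{K+1}$ and shows that
$y+\delta e\in F$.

Adding $\delta e$ changes the jumps at $j$, $a$ and $b$ by $s\delta/\rho$,
$-s\delta\rho/n_L$ and $-s\delta\rho/n_R$. This gives the three
inequalities. Each of $\gamma_a,\gamma_j,\gamma_b$ changes sign at most
once along the line, so at most four sign patterns can occur. By the first
part, each contributes at most one interval.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Take $\sigma=1$ and $M=\sqrt{8\log n}$. For an event $H$, put
\[
\Psi(H)=(M+1)\Pr(H)+n^{-4}.
\]
We count the empty set and the whole line as half-lines.

\medskip\noindent\textbf{A bound along a line.}
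Let $H^*\subseteq H$. Suppose that every line in some fixed direction meets
$H$ in a half-line and meets $H^*$ in a set of Euclidean length at most
$\kappa$. Then
\begin{equation}\label{eq:line}
\Pr(H^*)\le\kappa\,\Psi(H).
\end{equation}
After conditioning on the line, it suffices to check that
$\sup_{x'>x}\varphi(x')\le(M+1)\bar\Phi(x)+n^{-4}$ for all $x$.
For $x\le0$, use $\varphi<1/2\le\bar\Phi(x)$. For $0<x\le M$, use the Mills
ratio bound $\varphi(x)\le(x+1)\bar\Phi(x)$. For $x>M$, use
$\varphi(M)\le n^{-4}$.

\medskip\noindent\textbf{Moving a window.}
Let $R_j(\lambda)$ and $r_j(\lambda)$ be the level and length of the first
segment of $m^{(j,n],1,0}(\lambda)$. When $j$ is an upward changepoint of
$\hat\mu(\lambda)$, they describe the segment to its right. Let
$A_a^g(\lambda)$ be the last coordinate of $m^{(0,a],0,g}(\lambda)$.

Suppose that an event $F$, and random variables $\ell\ge0$ and $V$ defined
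on it, are determined by $y_1,\ldots,y_j$. Put $H=F\cap\{R_j(\ell)>V\}$.
We claim that
\begin{equation}\label{eq:window}
\Pr\Bigl(H,\ R_j(\ell)-V\le\delta\sqrt{2/r_j(\ell)}\Bigr)
\le2\delta\,(2+\log_2n)\,\Psi(H).
\end{equation}
Fix $N=2^i$ with $0\le i\le\lceil\log_2n\rceil$. Let $H^*$ be the part of
the event on the left where $N/2<r_j(\ell)\le N$. Move $y$ at unit speed in
the direction $1_W/\sqrt{|W|}$, where $W=(j,\min\{j+N,n\}]$. This leaves
$F,\ell,V$ unchanged. By Lemma~\ref{lem:path}(ii), $R_j(\ell)$ is
continuous and nondecreasing, so $H$ is a half-line. On $H^*$, the first
segment lies in $W$, so $R_j(\ell)$ increases at rate at least $N^{-1/2}$.
Also, on $H^*$ its value lies in $(V,V+2\delta N^{-1/2}]$. Hence $H^*$ has
length at most $2\delta$. Applying \eqref{eq:line} and summing over $i$
proves \eqref{eq:window}.

\medskip\noindent\textbf{Reduction to four cases.}
Let $j\in\cS$ have split $(a,j,b,s)$ and $G_j\le\delta$. The intervals
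$(a,j]$ and $(j,b]$ are segments of $\hat\mu(\tau_j)$. Since
$\rho^2\ge\min\{n_L,n_R\}/2$, \eqref{eq:gap} gives
\begin{equation}\label{eq:small}
0<|J_j(\tau_j)|\le\delta\sqrt{2/\min\{n_L,n_R\}} .
\end{equation}
The map $y\mapsto-y$ reverses all signs. The map
$(y_i)\mapsto(-y_{n+1-i})$ keeps the signs and exchanges left and right.
Both preserve the gaps and $|\cS|$, and we seek a bound for all $\mu$.
At the cost of a factor of four, we may therefore count only those $j$ with
$s=1$ for which
\begin{itemize}
\item either $L_j\le\lambda_*$ and $n_R\le n_L$ (Case 1),
\item or $L_j=\Lambda_c>\lambda_*$ for a child $c<j$ (Cases 2--4).
\end{itemize}

\medskip\noindent\textbf{Case 1.}
Here $\tau_j=\lambda_*$. Apply \eqref{eq:window} with $F=\mathbb R^n$,
$\ell=\lambda_*$ and $V=A_j^1(\lambda_*)$. By Lemma~\ref{lem:path}(iii),
$H=\{j\in\cS,\ \gamma_j=1\}$. By \eqref{eq:small}, the event in
\eqref{eq:window} occurs whenever $j$ is counted. The sum of $\Psi(H)$ over
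$j$ is at most $(M+1)\E|\cS|+1$.

\medskip\noindent\textbf{Setup for Cases 2 and 3.}
Fix $I=(a,j]$ and a sign $g$, with $g=0$ if $a=0$ and $g=\pm1$ otherwise.
Let $\ell$ be the least $\lambda$ at which $m^{I,g,1}(\lambda)$ is
constant, and let $V=\bar y_I+\ell(1-g)/|I|$ be its level there. Define
\[
H=\bigl\{\lambda_*<\ell<\infty,\quad g\,(V-A_a^g(\ell))>0,\quad
R_j(\ell)>V\bigr\},
\]
omitting the middle condition if $a=0$. By Lemma~\ref{lem:path}(i) and
(iii), $H$ is the event that $I$ is a segment somewhere on the path, with
end signs $g$ and $1$, and that the largest knot inside $I$ exceeds
$\lambda_*$. On $H$ this knot equals $\ell$. Each member of $\cS$ splits
only one segment, and there are at most $2n^2$ triples $(a,j,g)$. Hence
\[
\sum_{a,j,g}\Psi(H)\le(M+1)\E|\cS|+1 .
\]
If $j$ is counted in Cases 2--4, then $H$ occurs for its left segment $I$
and $g=\gamma_a$. Moreover $\tau_j=\ell$, $n_R=r_j(\ell)$ and
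$J_j(\tau_j)=R_j(\ell)-V$.

\medskip\noindent\textbf{Case 2: $n_R\le n_L$.}
The first two conditions in $H$, as well as $\ell$ and $V$, are determined
by $y_1,\ldots,y_j$. So \eqref{eq:small} and \eqref{eq:window} bound the
probability by $2\delta(2+\log_2n)\Psi(H)$.

\medskip\noindent\textbf{Case 3: $n_R>n_L$ and $g\ne1$.}
Move $y$ in the direction $1_I/\sqrt{|I|}$. Then $\ell$, $A_a^g(\ell)$ and
$R_j(\ell)$ are fixed, while $V$ increases at rate $|I|^{-1/2}$. As
$g\ne1$, the event $H$ bounds $V$ only from above, so it is a half-line.
Condition \eqref{eq:small} confines $V$ to an interval of length
$\delta\sqrt{2/|I|}$. By \eqref{eq:line}, the probability is at most
$\sqrt2\,\delta\,\Psi(H)$.

\medskip\noindent\textbf{Case 4: $n_R>n_L$ and $g=1$.}
Now $H$ bounds $V$ on both sides, so we move only a part of $I$.
The child $c$ splits $I$, and $\gamma_a=\gamma_j=1$. Since $\omega_c>0$,
we must have $\gamma_c=-1$.

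Fix $a<c<j$, and put $I_1=(a,c]$ and $I_2=(c,j]$, of sizes $n_1$ and $n_2$.
Let $H'$ be the event that $I_1$ and $I_2$ are both segments of
$\hat\mu(\lambda)$ for some $\lambda\ge\lambda_*$, with signs $1,-1,1$ at
$a,c,j$. Each entry creates at most three new pairs of adjacent segments.
Hence
\[
\sum_{a,c,j}\Psi(H')\le3(M+1)\E|\cS|+1 .
\]
Let $\ell'$ be the least $\lambda\ge\lambda_*$ at which both
$m^{I_1,1,-1}$ and $m^{I_2,-1,1}$ are constant. Their levels there are
$V_1=\bar y_{I_1}-2\ell'/n_1$ and $V_2=\bar y_{I_2}+2\ell'/n_2$.
By Lemma~\ref{lem:path}(i) and (iii),
\[
H'=\bigl\{\ell'<\infty,\quad V_1>A_a^1(\ell'),\quad V_1>V_2,\quad
V_2<R_j(\ell')\bigr\}.
\]
Adding a constant on $I_1$ or on $I_2$ does not change $\ell'$. So $H'$ is
a half-line in each of the directions $1_{I_1}$ and $1_{I_2}$.

On $H'$, define
\[
\ell=\frac{n_1n_2}{2|I|}\,(\bar y_{I_1}-\bar y_{I_2})>0,\qquad
D=R_j(\ell)-\bar y_I .
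\]
If $j$ is counted with left segment $I$ and child $c$, then $H'$ occurs,
and \eqref{eq:level} gives $\tau_j=\Lambda_c=\ell$ and $J_j(\tau_j)=D$.
It therefore suffices to bound the probability of
\[
H^*=H'\cap\bigl\{r_j(\ell)>|I|,\quad 0<D\le\delta\sqrt{2/|I|}\bigr\}.
\]
By Lemma~\ref{lem:path}(i) and \eqref{eq:level}, $r_j(\lambda)$ is
nondecreasing, and $R_j(\lambda)$ is continuous with slope in
$[-2/r_j(\lambda),0]$.

If $n_1\ge n_2$, raise the data on $I_1$ at unit rate. Then $\ell$
increases, so $D$ decreases at rate at least $n_1/|I|\ge1/2$.

If $n_1<n_2$, lower the data on $I_2$ at unit rate. Then $\ell$ increases
at rate $n_1n_2/(2|I|)$, so $H'\cap\{r_j(\ell)>|I|\}$ is a half-line.
On it, $D$ increases at rate at least
\[
\frac{n_2}{|I|}-\frac{2}{|I|}\cdot\frac{n_1n_2}{2|I|}
=\frac{n_2^2}{|I|^2}\ge\frac14 .
\]
In both cases, a unit shift of the block has Euclidean length at most
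$\sqrt{|I|}$. Thus $H^*$ has length at most $4\sqrt2\,\delta$ on each line,
and \eqref{eq:line} gives $\Pr(H^*)\le4\sqrt2\,\delta\,\Psi(H')$.

\medskip
Adding the four cases bounds the expected count by an absolute constant
times $\delta(2+\log_2n)\{(M+1)\E|\cS|+1\}$. This proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Take $\sigma=1$. The event $\|\epsilon\|_\infty\le\Delta/16$ has
probability at least $1-ne^{-\Delta^2/512}\ge1-1/n$. We work on this event.
Cut at the true changepoints and assign their true signs. A block $(p,p+N]$
then has end signs $g\ne h$. For the constant vector given by
\eqref{eq:level}, the equations in \eqref{eq:kkt} yield
\[
u_{p+i}=\lambda_*\frac{(N-i)g+ih}{N}
+\sum_{l=1}^i\bigl(\bar\epsilon_{(p,p+N]}-\epsilon_{p+l}\bigr).
\]
Put $i'=\min\{i,N-i\}$. In absolute value, the first term is at most
$\lambda_*(1-i'/N)$, and the second is at most
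$i'\Delta/8=\lambda_*i'/N$. So every local fit is constant at $\lambda_*$.

Differences of adjacent block averages are within $\Delta/8$ of the true
jumps. As long as both blocks are segments, \eqref{eq:level} shrinks the
jump between them by an amount between $3\lambda/N$ and $4\lambda/N$.
At $\lambda_*$ this amount is at most $\Delta/2$, so all jumps keep their
signs. By Lemma~\ref{lem:path}(iii), $\cS$ is the true set.

For $\lambda\ge\lambda_*$, all segments have length at least $N$, so every
jump shrinks at rate at most $4/N$. The downward jumps therefore have knots
at least $(15\Delta/8)(N/4)=15N\Delta/32$. The upward jumps vanish earlier,
by $(9\Delta/8)(N/3)=12N\Delta/32$. Hence each upward changepoint splits
the union of its two neighboring blocks. It has $\theta_j=B$,
$\tau_j=\lambda_*$, $Z_j\ge7B/8$ and $G_j\ge3B/8$. By \eqref{eq:Pbound},
$P_j\le e^{-21B^2/128}\le e^{-B^2/7}$.

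For the last assertion, apply Theorem~\ref{thm:barrier} with $B_0=B$ and
with $\mathcal J$ the set of upward changepoints. We have $|\cD|\le K$
always, and $\cD=\mathcal J$ on the event above. Its complement contributes
at most $K/n\le1$ to the expected number of rejections. \qed

\end{document}
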